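\documentclass[12pt,a4paper]{amsart}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}
\newcommand{\R}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\eps}{\varepsilon}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}[theorem]{Assumption}
\numberwithin{equation}{section}

\begin{document}
\title[The rate-independent Dimitrijevic--Hackl damage model]{Existence and mesh-independent finite element estimates for the rate-independent Dimitrijevic--Hackl model of partial damage at large finite penalty}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the gradient enhanced damage model of Dimitrijevic and Hackl in its rate-independent form. The stiffness depends on a local damage variable, and only an auxiliary field, tied to it by a penalty term, carries a gradient. The energy can fail to be weakly lower semicontinuous for every value of the penalty parameter. We consider an initially undamaged smooth body in two or three dimensions under body forces, with separated clamped and free boundary parts and a convex degradation function with positive residual stiffness. Neither the load nor the stiffness contrast has to be small. Above a finite threshold for the penalty parameter, we prove that linear finite elements with nodal quadrature on sufficiently fine meshes produce H\"older continuous damage and bounded strains, uniformly in the time step, the mesh size and the penalty parameter. Subsequences converge uniformly in space to energetic solutions, which proves existence without viscosity or relaxation. An example shows that the threshold must depend on the load.
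\end{abstract}
\maketitle

\section{Introduction}
The subject of this paper is the solvability and the space-time finite element approximation of the system
\begin{align}
-\operatorname{div}\big(g(d)\,\CC\eps(u)\big)&=l,\label{m1}\\
-\alpha\Delta\varphi+\beta\varphi&=\beta d,\label{m2}\\
0\le\partial_t d\ \perp\ g'(d)W(u)+\beta(d-\varphi)+r&\ge0\label{m3}
\end{align}
in $(0,T)\times\Omega$, where $\Omega\subset\R^N$, $N\in\{2,3\}$, and $W(u)=\frac12\CC\eps(u):\eps(u)$. This is the gradient enhanced damage model of Dimitrijevic and Hackl \cite{DH08,DH11}, an instance of the micromorphic approach \cite{Fo09}. The force $l$ causes a displacement $u$. The local damage $d$ lowers the stiffness by the factor $g(d)$ and grows only when its driving force reaches the threshold $r$. The nonlocal damage $\varphi$ is tied to $d$ by the penalty parameter $\beta$.

The purpose of $\varphi$ is to keep the computed damage from localizing on the scale of the mesh. It is not evident that it does so. The stiffness depends on $d$, and the energy contains no derivative of $d$. For the exponential softening law with small residual stiffness the energy is not weakly lower semicontinuous, however large $\beta$ is (Remark~\ref{rem:lsc}). One might therefore expect microstructure, as in local damage models \cite{FG06}. We are not aware of an existence or convergence theorem for \eqref{m1}--\eqref{m3} with softening in two or three dimensions.

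We show that a finite penalty suffices. Let $\Omega$ be smooth and initially undamaged, with clamped and free boundary parts that do not touch. Let $g\in C^{1,1}$ be convex, nonincreasing and bounded away from zero, and let $l$ be Lipschitz in time with values in $L^6(\Omega)^N$ and $l(0)=0$. Then there is $\beta_0<\infty$ such that, for $\beta\ge\beta_0$, every solution of the fully discrete incremental problem satisfies
\begin{equation}\label{intro}
\|d_{\tau h}(t)\|_{C^{0,1/2}(\overline\Omega)}+\|\nabla u_{\tau h}(t)\|_{L^\infty(\Omega)}+\beta\|d_{\tau h}(t)-\varphi_{\tau h}(t)\|_{L^\infty(\Omega)}\le C,
\end{equation}
with $C$ independent of $t$, $\beta$, the time step $\tau$ and the mesh size $h$ (Theorem~\ref{thm:main}). The time steps are arbitrary. The mesh has to be fine and quasi-uniform, with either $\beta^3h\le1$ or the sign condition of the discrete maximum principle. The same bound holds for alternate minimization (Corollary~\ref{cor:alt}).

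As $\tau,h\to0$, subsequences of the incremental solutions converge uniformly in space, strains included, to energetic solutions of \eqref{m1}--\eqref{m3}. If also $\beta\to\infty$, the limits solve the single-field gradient damage model (Theorem~\ref{thm:conv}). The discrete energy balance has an error of order $\tau$, also across jumps. We claim neither uniqueness nor a convergence rate for the states, and our arguments do not cover corners or complete damage.

Earlier analysis concerns modified versions of the model. Meyer and Susu \cite{MS1,MS2} replace $g(d)$ by $g(\varphi)$ and add viscosity. They prove unique solvability for large $\beta$ and study the limit $\beta\to\infty$, under an integrability condition on the strain that is an additional hypothesis in three dimensions. The numerical analysis was begun by Holtmannsp\"otter, R\"osch and Vexler \cite{HRV}, whose paper is our starting point. They obtain the order $\tau+h^2$ for a linear PDE-ODE system without displacement and for its optimal control. The nonsmooth flow rule is treated in \cite{HR} and the quasilinear viscous model in \cite{Ho21}. In \cite{LKM} the well-posedness of micromorphic regularization is examined in a one-dimensional example, and in \cite{Filter} the existence of minimizers is restored by filtering the elastic energy. If the energy contains the gradient of $d$ itself, energetic solutions are known to exist \cite{TM10,MR15}. Even then, strain regularity in three dimensions is delicate, because the De Giorgi--Nash theorem fails for elasticity. For this reason a $q$-Laplacian with $q>N$ is used in \cite{KRZ}, while the regularity theorem of \cite{BMR} concerns scalar displacements.

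Our proof rests on three observations. First, \eqref{m2} and \eqref{m3} give $-\alpha\Delta\varphi\ge-r$, whatever $\beta$ is. Hence $g(\varphi)$ is bounded and almost subharmonic, and its mean oscillations are square summable over the dyadic scales around each point. We obtain this by testing with a fundamental solution, a device known from harmonic maps \cite{GH82}. Second, for coefficients close to $g(\varphi)$, the maximal strain then grows more slowly than any power of the H\"older norm of the coefficient. Here we combine the telescoping argument of Wang \cite{Wa06} with superapproximation \cite{NS74}. Maximum norm estimates for a fixed regular coefficient are classical \cite{RS82,Do99}, but we need the dependence on the coefficient. Third, this slow growth allows us to construct a regular critical point with energy density much smaller than $\beta$, and such a point is the only global minimizer for the given $\varphi$. The last step is similar in spirit to \cite{Zh91}.

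Section~2 fixes the assumptions and the scheme. Section~3 treats the elasticity equation with a given coefficient, and Section~4 proves \eqref{intro}. Convergence and existence follow in Section~5. Section~6 shows by an example that $\beta_0$ cannot be chosen independently of the load.

\section{Mathematical preliminaries}
We first describe the data and the notion of solution, and then the discretization.

\begin{assumption}\label{ass:data}
The numbers $T,\alpha,r,\Lambda$ are positive, and the following holds.
\begin{enumerate}
\item $\Omega\subset\R^N$, $N\in\{2,3\}$, is a bounded domain with $C^\infty$ boundary. The clamped part $\Gamma_D$ is a nonempty union of connected components of $\partial\Omega$.
\item $\CC$ is a constant, symmetric, positive definite operator on the symmetric $N\times N$ matrices.
\item $g\colon[0,\infty)\to[g_0,1]$, with $g_0>0$, is convex and nonincreasing, and $g'$ is Lipschitz continuous.
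\item $l\in W^{1,\infty}(0,T;L^6(\Omega)^N)$, $l(0)=0$ and $\|\partial_tl(t)\|_{L^6(\Omega)}\le\Lambda$ for almost all $t$.
\end{enumerate}
\end{assumption}

Examples are $g(d)=g_0+(1-g_0)e^{-d}$ and $g(d)=g_0+(1-g_0)\max\{1-d,0\}^2$, with any $g_0\in(0,1)$. We extend $g$ to negative arguments by its tangent at $0$ and put $L=|g'(0)|$, so that $-L\le g'\le0$.

The scalar product and the norm of $L^2(\Omega)$ are written $(\cdot,\cdot)$ and $\|\cdot\|$. The norm of $L^p(\Omega)$ is $\|\cdot\|_p$, and $[\,\cdot\,]$ is the H\"older seminorm of exponent $\frac12$ on $\overline\Omega$. Positive constants $c,C,C_0,C_1,\dots$ depend only on $\Omega,\Gamma_D,\CC,g,T,\alpha,r,\Lambda$ and the mesh constants below. In Sections 2--5 they never depend on $\beta$, $\tau$ or $h$. We set
\[
V=\{v\in H^1(\Omega)^N: v|_{\Gamma_D}=0\},\qquad \B_a(u,v)=\int_\Omega a\,\CC\eps(u):\eps(v),
\]
where $\eps(v)$ is the symmetric gradient. Korn's inequality reads $\|v\|_{H^1}\le C\|\eps(v)\|$ for $v\in V$.

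For $q=(u,\varphi,d)\in V\times H^1(\Omega)\times L^2(\Omega)$ with $d\ge0$, the sum of stored and dissipated energy is
\[
J_\beta(t,q)=\int_\Omega g(d)W(u)-(l(t),u)+\frac\alpha2\|\nabla\varphi\|^2+\frac\beta2\|\varphi-d\|^2+r\int_\Omega d .
\]
For $\beta=\infty$ the penalty term is replaced by the constraint $\varphi=d$, which gives the single-field model. Following \cite{MR15}, a map $t\mapsto q(t)$ is an \emph{energetic solution} if $q(0)=0$, $d$ is nondecreasing in time, $(\partial_tl,u)$ is integrable, and for all $t\in[0,T]$
\begin{gather}
J_\beta(t,q(t))\le J_\beta(t,\tilde q)\quad\text{for all }\tilde q=(\tilde u,\tilde\varphi,\tilde d)\text{ with }\tilde d\ge d(t),\label{S}\\
J_\beta(t,q(t))+\int_0^t(\partial_tl(s),u(s))\,ds=0.\label{E}
\end{gather}

For $x\in\overline\Omega$ we write $B_\rho=B_\rho(x)$ and
\[
\Omega_\rho=\Omega\cap B_\rho,\qquad |v|_\rho=\rho^{-N/2}\|v\|_{L^2(\Omega_\rho)},\qquad V(\rho)=\{v\in V: v=0\text{ in }\Omega\setminus B_\rho\}.
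\]
We fix $\rho_0\le1$ so small that every $\Omega_\rho$ with $\rho\le\rho_0$ is star-shaped with respect to a ball of radius $\rho/4$, and put $\rho_k=2^{-k}\rho_0$. The scaled Sobolev--Poincar\'e inequalities then hold on $\Omega_\rho$ with uniform constants. We call $v\in V$ \emph{harmonic in $\Omega_\rho$} if $\B_1(v,\psi)=0$ for all $\psi\in V(\rho)$.

Two classical facts on constant coefficients will be used, see \cite[Ch.~4]{McL}. The Neumann problem for the Laplacian and the problem $\B_1(v,\cdot)=(f,\cdot)$ in $V$ are $H^2$-regular. Moreover, local regularity and scaling give, for $v$ harmonic in $\Omega_\rho$ and $\rho\le\rho_0$,
\begin{equation}\label{harm}
\|\nabla v\|_{L^\infty(\Omega_{\rho/2})}+\rho\|\nabla^2v\|_{L^\infty(\Omega_{\rho/2})}\le C\rho^{-1}|v|_\rho .
\end{equation}

In space we use conforming quasi-uniform triangulations that cover $\Omega$ exactly, with curved simplices at the boundary \cite{Be89}. Each cell $\T$ has diameter at most $h$ and is the image of the reference simplex under a diffeomorphism $F_\T$ with $|DF_\T|\le Ch$, $|DF_\T^{-1}|\le C/h$ and $|D^2F_\T|\le Ch^2$. Let
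\[
X_h=\{\chi\in C(\overline\Omega):\chi\circ F_\T\text{ is affine for all }\T\},\qquad V_h=X_h^N\cap V.
\]
The nodes are $x_i$, the nodal basis functions are $\phi_i\ge0$, and $I_h$ is the nodal interpolation. With $\chi_i=\chi(x_i)$ and $m_i=\int_\Omega\phi_i$ we define
\[
(\chi,\psi)_h=\sum_im_i\chi_i\psi_i,\qquad\|\chi\|_h^2=(\chi,\chi)_h,\qquad[\chi]_h=\max_{i\ne j}\frac{|\chi_i-\chi_j|}{|x_i-x_j|^{1/2}} .
\]
Distinct nodes have distance at least $ch$. Transformation to the reference simplex gives the usual inverse estimates and
\begin{gather}
\|v-I_hv\|_{L^2(\T)}+h\|\nabla(v-I_hv)\|_{L^2(\T)}+h^{N/2}\|v-I_hv\|_{L^\infty(\T)}\le Ch^2\|\nabla v\|_{H^1(\T)},\label{int1}\\
h^{-1}\|v-I_hv\|_\infty+\|\nabla(v-I_hv)\|_\infty\le C\min\big\{\|\nabla v\|_\infty,\ h^{1/2}(\|\nabla v\|_\infty+[\nabla v])\big\}.\label{int2}
\end{gather}
For $\chi,\psi\in X_h$ we have $|\nabla^2\chi|\le C|\nabla\chi|$ in each cell, and
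\begin{equation}\label{lump}
\|\chi\|\le\|\chi\|_h\le C\|\chi\|,\quad[\chi]_h\le[\chi]\le C[\chi]_h,\quad|(\chi,\psi)_h-(\chi,\psi)|\le Ch\|\chi\|\|\nabla\psi\|.
\end{equation}
Throughout, $h\le h_0$ with a small $h_0$ that depends only on $\Omega$ and the mesh constants.

In time we take any partition $0=t_0<\dots<t_M=T$, with $\tau_m=t_m-t_{m-1}$ and $\tau=\max_m\tau_m$. Nodal quadrature gives the discrete functional
\[
J_h(t,q)=\int_\Omega I_hg(d)\,W(u)-(l(t),u)+\frac\alpha2\|\nabla\varphi\|^2+\frac\beta2\|\varphi-d\|_h^2+r\int_\Omega d .
\]
Starting from $q^0=0$, we choose for $m=1,\dots,M$
\begin{equation}\label{scheme}
q^m=(u^m,\varphi^m,d^m)\in\operatorname{argmin}\{J_h(t_m,q): q\in V_h\times X_h\times X_h,\ d\ge d^{m-1}\}.
\end{equation}
Minimizers exist, since the functional is continuous and coercive on this closed set. The function $q_{\tau h}=(u_{\tau h},\varphi_{\tau h},d_{\tau h})$ equals $q^m$ on $(t_{m-1},t_m]$ and $0$ at $t=0$. In Sections 4 and 5 we impose the following condition.

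\begin{assumption}\label{ass:mesh}
We have $\beta\ge1$, and at least one of the following holds:
\[
\text{\rm(a)}\quad\beta^3h\le1,\qquad\qquad\text{\rm(b)}\quad(\nabla\phi_i,\nabla\phi_j)\le0\quad\text{for all }i\ne j.
\]
\end{assumption}
For fixed $\beta$, condition (a) holds on all sufficiently fine meshes.

\section{Numerical analysis of the elasticity equation}
In this section $a\in C^{0,1/2}(\overline\Omega)$ with $g_0\le a\le1$ and $f\in L^6(\Omega)^N$ are given. Let $u\in V$ and $u_h\in V_h$ solve
\begin{equation}\label{elast}
\B_a(u,v)=(f,v)\quad\forall v\in V,\qquad\B_a(u_h,v)=(f,v)\quad\forall v\in V_h .
\end{equation}
We measure the oscillation of the coefficient by
\[
\omega(x,\rho)=\min_{\bar a\in[g_0,1]}\rho^{-N/4}\|a-\bar a\|_{L^4(\Omega_\rho)},\qquad S(a)=\sup_{x\in\overline\Omega}\sum_{k\ge0}\omega(x,\rho_k).
\]
Minimizing over all real $\bar a$ gives the same value. Clearly $\omega(x,\rho)\le C[a]\rho^{1/2}$, and so $S(a)\le C[a]$.

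We fix $x\in\overline\Omega$ and treat two cases in parallel.
\begin{itemize}
\item[(I)] $e=u$, $\kappa=\|f\|_6$ and $\sigma(\rho)=\omega(x,\rho)$, for $0<\rho\le\rho_0$.
\item[(II)] $e=u-u_h$, $\kappa=h^{-1}\|u-I_hu\|_\infty+\|\nabla(u-I_hu)\|_\infty$ and $\sigma(\rho)=\omega(x,\rho)+(h/\rho)^{1/2}$, for $4h\le\rho\le\rho_0$.
\end{itemize}
Case (II) is used only after case (I) has shown that $u$ is Lipschitz continuous. The energy estimate and C\'ea's lemma give $\|e\|_{H^1}\le C\kappa$ in the two cases. By $\zeta\in C_c^\infty(B_{3\rho/4})$ we denote a cutoff function with $0\le\zeta\le1$, $\zeta=1$ on $B_{\rho/2}$ and $|\nabla^j\zeta|\le C\rho^{-j}$, $j=1,2$. In case (II), all cells that meet its support lie in $B_\rho$.

\subsection{Local estimates}

\begin{lemma}\label{lem:approx}
In both cases there is $v\in V$, harmonic in $\Omega_{\rho/2}$, such that
\[
\rho^{-1}|e-v|_\rho\le C\big(\sigma(\rho)|\nabla e|_\rho+\rho^{1/2}\kappa\big).
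\]
\end{lemma}
\begin{proof}
Define $w\in V$ and then $y\in V$ by
\[
\B_1(w,\psi)+\rho^{-2}(w,\psi)=\B_1(e,\zeta\psi),\qquad\B_1(y,\psi)+\rho^{-2}(y,\psi)=(w,\psi)\qquad\forall\psi\in V.
\]
The energy estimate and $H^2$-regularity yield $\rho^{-2}\|y\|+\rho^{-1}\|\nabla y\|+\|\nabla^2y\|\le C\|w\|$. The same bound holds for $z=\zeta y$, and the Gagliardo--Nirenberg inequality gives $\|\nabla z\|_4\le C\rho^{1-N/4}\|w\|$. With the optimal $\bar a$ in the definition of $\omega$ we have
\[
\bar a\|w\|^2=\bar a\,\B_1(e,z)=\B_{\bar a-a}(e,z)+\B_a(e,z).
\]
By H\"older's inequality the first term is at most $C\rho^{1+N/2}\omega(x,\rho)|\nabla e|_\rho\|w\|$. In case (I) we use $\|f\|_{L^2(\Omega_\rho)}\le C\rho^{(N-1)/2}\kappa$ to obtain
\[
\B_a(e,z)=(f,z)\le C\rho^{1+N/2}\rho^{1/2}\kappa\|w\|.
\]
In case (II), Galerkin orthogonality and \eqref{int1} give
\[
\B_a(e,z)=\B_a(e,z-I_hz)\le C\rho^{1+N/2}\frac h\rho|\nabla e|_\rho\|w\|.
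\]
Thus $\rho^{-1-N/2}\|w\|\le C(\sigma(\rho)|\nabla e|_\rho+\rho^{1/2}\kappa)$.

For $\psi\in V(\rho/2)$ we have $\B_1(e-w,\psi)=\rho^{-2}(w,\psi)$. Let $w'\in V(\rho/2)$ solve $\B_1(w',\psi)=\rho^{-2}(w,\psi)$ for these $\psi$. The inequalities of Korn and Poincar\'e show $\|w'\|\le C\|w\|$. Hence $v=e-w-w'$ has the required properties.
\end{proof}

\begin{lemma}\label{lem:cacc}
Let $p\in\R^N$, with $p=0$ if $B_\rho$ meets $\Gamma_D$. In both cases
\[
|\nabla e|_{\rho/2}\le C\big(\rho^{-1}|e-p|_\rho+\sigma(\rho)|\nabla e|_\rho+\kappa\big).
\]
\end{lemma}
\begin{proof}
Put $\chi=u-p$ in case (I) and $\chi=I_hu-u_h-p$ in case (II). Then $\zeta\chi\in V$, and the product rule and Korn's inequality give
\begin{equation}\label{korn}
|\nabla(\zeta\chi)|_\rho^2\le C\rho^{-N}\B_a(\chi,\zeta^2\chi)+C\rho^{-2}|\chi|_\rho^2 .
\end{equation}
In case (I) we have $\rho^{-N}\B_a(\chi,\zeta^2\chi)=\rho^{-N}(f,\zeta^2\chi)\le C\kappa\rho^{-1}|\chi|_\rho$, and the claim follows.

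In case (II) let $\eta=\zeta^2\chi-I_h(\zeta^2\chi)$. From \eqref{int1} and $|\nabla^2\chi|\le C|\nabla\chi|$ we get
\[
|\nabla\eta|_\rho\le C\frac h\rho\big(|\nabla\chi|_\rho+\rho^{-1}|\chi|_\rho\big).
\]
Galerkin orthogonality gives $\B_a(\chi,\zeta^2\chi)=\B_a(\chi,\eta)+\B_a(I_hu-u,\zeta^2\chi-\eta)$. Therefore
\[
\rho^{-N}\B_a(\chi,\zeta^2\chi)\le C|\nabla\chi|_\rho|\nabla\eta|_\rho+C\kappa\big(|\nabla(\zeta\chi)|_\rho+\rho^{-1}|\chi|_\rho+|\nabla\eta|_\rho\big).
\]
We insert this into \eqref{korn} and apply Young's inequality:
\[
|\nabla\chi|_{\rho/2}^2\le C\Big(\rho^{-2}|\chi|_\rho^2+\frac h\rho|\nabla\chi|_\rho^2+\kappa^2\Big).
\]
Since $e-p-\chi=u-I_hu$, the definition of $\kappa$ allows us to replace $\chi$ by $e-p$.
\end{proof}

\subsection{Maximum norm estimates}
Summing the local estimates over all scales gives the result of this section.

\begin{theorem}\label{thm:elast}
The solutions of \eqref{elast} satisfy
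\begin{align}
\|\nabla u\|_\infty+\|\nabla u_h\|_\infty&\le C\exp(CS(a))\,\|f\|_6,\label{lip}\\
[\nabla u]+h^{-1/2}\|\nabla(u-u_h)\|_\infty&\le C\exp(CS(a))\,(1+[a])\,\|f\|_6.\label{hoe}
\end{align}
\end{theorem}
\begin{proof}
We consider only radii $\rho_k$ allowed in the case at hand, and put
\[
Y_k=|\nabla e|_{\rho_k},\qquad\sigma_k=\sigma(\rho_k),\qquad\delta_k=\sigma_kY_k+\rho_k^{1/2}\kappa .
\]
Let $v_k$ be the function of Lemma~\ref{lem:approx} for $\rho=\rho_k$. Then $|v_0|_{\rho_1}\le C(\kappa+\delta_0)$. For $k\ge1$, the difference $v_k-v_{k-1}$ is harmonic in $\Omega_{\rho_{k+1}}$ and satisfies $\rho_k^{-1}|v_k-v_{k-1}|_{\rho_{k+1}}\le C(\delta_k+\delta_{k-1})$. We apply \eqref{harm} to $v_0$ and to these differences and sum:
\begin{equation}\label{tele}
\|\nabla v_n\|_{L^\infty(\Omega_{\rho_{n+2}})}\le C\Big(\kappa+\sum_{k\le n}\delta_k\Big),\qquad\|\nabla^2v_n\|_{L^\infty(\Omega_{\rho_{n+2}})}\le C\Big(\kappa+\sum_{k\le n}\frac{\delta_k}{\rho_k}\Big).
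\end{equation}
Take $p=0$ if $B_{\rho_{n+2}}$ meets $\Gamma_D$, and $p=v_n(x)$ otherwise. In either case $p$ is a value of $v_n$ on the closure of $\Omega_{\rho_{n+2}}$. Hence $\rho_{n+2}^{-1}|e-p|_{\rho_{n+2}}\le C(\kappa+\sum_{k\le n}\delta_k)$, and Lemma~\ref{lem:cacc} gives
\[
Y_{n+3}\le C\kappa+C\sum_{k\le n+2}\sigma_kY_k .
\]
Moreover $Y_0,Y_1,Y_2\le C\kappa$ and $\sum_k\sigma_k\le S(a)+C$. The discrete Gronwall lemma yields $Y_n\le C\kappa\exp(CS(a))$ for all allowed $n$.

In case (I) we let $n\to\infty$ at Lebesgue points $x$ and obtain the bound for $\nabla u$ in \eqref{lip}. Consequently $\delta_k\le CR\rho_k^{1/2}$ with $R=[a]\|\nabla u\|_\infty+\|f\|_6$. By Lemma~\ref{lem:approx}, the second estimate in \eqref{tele} and Taylor's formula, there is an affine map $P$ with $|u-P|_{\rho_{n+2}}\le CR\rho_n^{3/2}$. This holds for all $x$ and $n$. Campanato's characterization of $C^{1,1/2}(\overline\Omega)$ by such approximations \cite{Ca64} gives $[\nabla u]\le CR$.

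In case (II) we take the last allowed $n$, so that $4h\le\rho_n<8h$. The inverse estimate for $I_hu-u_h$ on a cell containing $x$ shows $\|\nabla(u-u_h)\|_\infty\le C\kappa\exp(CS(a))$. The two bounds for $\kappa$ in \eqref{int2} now give the remaining parts of \eqref{lip} and \eqref{hoe}.
\end{proof}

\section{A priori estimates for the discrete damage evolution}
Assumptions \ref{ass:data} and \ref{ass:mesh} are in force in this section and the next.

\subsection{Consequences of minimality}
For $u\in V_h$, let $W_h(u)\in X_h$ have the nodal values $W_i(u)=m_i^{-1}\int_\Omega W(u)\phi_i$. Then
\[
\int_\Omega I_hg(d)\,W(u)=\sum_im_i\,g(d_i)\,W_i(u).
\]
For $s\in\R$ and $w\ge0$, let $D(s,w)$ be the unique root $D$ of
\[
g'(D)w+\beta(D-s)+r=0 .
\]
As $g'$ is nondecreasing with values in $[-L,0]$,
\begin{equation}\label{D}
-r\le\beta(D(s,w)-s)\le Lw,\qquad|D(s,w)-D(s',w')|\le|s-s'|+\frac L\beta|w-w'|.
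\end{equation}
Minimality in \eqref{scheme} with respect to each variable shows that $(u,\varphi,d)=q^m$ satisfies
\begin{align}
\B_{I_hg(d)}(u,v)&=(l(t_m),v)&&\forall v\in V_h,\label{opt1}\\
\alpha(\nabla\varphi,\nabla\chi)&=\beta(d-\varphi,\chi)_h&&\forall\chi\in X_h,\label{opt2}\\
d_i&=\max\{d_i^{m-1},D(\varphi_i,W_i(u))\}&&\forall i.\label{opt3}
\end{align}

\begin{lemma}\label{lem:energy}
There is a constant $C_0$ such that each pair $(\varphi,d)=(\varphi^m,d^m)$, $0\le m\le M$, satisfies
\begin{equation}\label{adm}
d\ge0,\qquad\beta(d-\varphi)\ge-r,\qquad\beta\|d-\varphi\|^2+\|d\|_1\le C_0 .
\end{equation}
\end{lemma}
\begin{proof}
The first two inequalities follow from \eqref{opt3} and \eqref{D}. By \eqref{opt1}, $\|u^m\|_{H^1}\le C$. Comparison with $q^{m-1}$ gives
\begin{equation}\label{upper}
J_h(t_m,q^m)\le J_h(t_{m-1},q^{m-1})-(l(t_m)-l(t_{m-1}),u^{m-1}).
\end{equation}
Hence $J_h(t_m,q^m)\le C$. The load term is bounded and all other terms of $J_h$ are nonnegative, which proves the third inequality.
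\end{proof}

We call $(\varphi,d)\in X_h\times X_h$ \emph{admissible} if it satisfies \eqref{opt2} and \eqref{adm}. No regularity of $d$ is required.

\subsection{The nonlocal variable}

\begin{lemma}\label{lem:phi}
Let $(\varphi,d)$ satisfy \eqref{opt2} and put $\mu=\beta(d-\varphi)$. There is $\psi\in H^2(\Omega)$ with
\begin{equation}\label{lift}
[\varphi]+\|\nabla\psi\|_{H^1}+h^{-1}\|\varphi-\psi\|_{H^1}+h^{-1/2}\|\varphi-\psi\|_\infty\le C\|\mu\|.
\end{equation}
If $(\varphi,d)$ and $(\varphi',d')$ are admissible and $d'\le d$, then
\begin{equation}\label{comp}
[\varphi]_h\le C_1\beta^{1/2},\qquad\varphi'\le\varphi+C_1/\beta .
\end{equation}
\end{lemma}
\begin{proof}
Testing \eqref{opt2} with $1$ shows $\int_\Omega\mu=0$. Let $\psi$ be the solution of the Neumann problem $-\alpha\Delta\psi=\mu$ with the same mean as $\varphi$. Then $[\psi]\le C\|\nabla\psi\|_{H^1}\le C\|\mu\|$. By \eqref{lump},
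\[
\alpha|(\nabla(\psi-\varphi),\nabla\chi)|\le Ch\|\mu\|\|\nabla\chi\|\qquad\forall\chi\in X_h.
\]
With \eqref{int1} and Poincar\'e's inequality, this gives $\|\chi\|_{H^1}\le Ch\|\mu\|$ for $\chi=I_h\psi-\varphi$. Since $N\le3$, Sobolev embeddings and inverse estimates yield
\[
[\chi]\le C\|\nabla\chi\|_6\le C\|\mu\|,\qquad\|\chi\|_\infty\le Ch^{-1/2}\|\chi\|_6\le Ch^{1/2}\|\mu\|.
\]
Together with \eqref{int1} and $[I_h\psi]\le C[\psi]$, this proves \eqref{lift}. For admissible pairs $\|\mu\|\le C\beta^{1/2}$, which gives the first part of \eqref{comp}.

Under (b), the matrix of \eqref{opt2} is an M-matrix, so that $0\le\varphi'\le\varphi$. Under (a), let $\hat\varphi$ solve the Neumann problem $-\alpha\Delta\hat\varphi+\beta\hat\varphi=\beta d$. Then
\[
-\alpha\Delta(\hat\varphi-\psi)+\beta(\hat\varphi-\psi)=\beta(\varphi-\psi),
\]
and the maximum principle gives
\begin{equation}\label{hat}
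\|\hat\varphi-\varphi\|_\infty\le2\|\varphi-\psi\|_\infty\le C(h\beta)^{1/2}\le C/\beta .
\end{equation}
The same holds for $\varphi'$ and the corresponding function $\hat\varphi'$, and $0\le\hat\varphi'\le\hat\varphi$. This proves the second part of \eqref{comp}.
\end{proof}

The next lemma exploits the inequality $\mu\ge-r$. This inequality is lost if a viscous term is added to \eqref{m3}.

\begin{lemma}\label{lem:dini}
For every admissible pair $(\varphi,d)$ there is $b\in H^1(\Omega)$ with
\begin{equation}\label{dini}
\|b-I_hg(\varphi)\|_\infty\le\frac C\beta,\qquad\sup_{x\in\overline\Omega}\sum_{k\ge0}\rho_k^2\,|\nabla b|_{\rho_k}^2\le C .
\end{equation}
\end{lemma}
\begin{proof}
We first construct $b$ with $0\le b\le1$ such that the first bound holds and
\begin{equation}\label{sub}
(\nabla b,\nabla\chi)\le C\int_\Omega\chi\qquad\text{for }\chi\ge0,
\end{equation}
where $\chi\in H^1(\Omega)\cap L^\infty(\Omega)$ under (a) and $\chi\in X_h$ under (b).

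Under (a) we take $b=g(\hat\varphi)$. By \eqref{hat} and \eqref{comp},
\[
\|b-I_hg(\varphi)\|_\infty\le C\big(\|\hat\varphi-\varphi\|_\infty+h^{1/2}[\varphi]\big)\le C/\beta,\qquad-\alpha\Delta\hat\varphi=\mu+\beta(\varphi-\hat\varphi)\ge-C.
\]
Convexity of $g$ and $-L\le g'\le0$ give
\[
(\nabla b,\nabla\chi)\le(\nabla\hat\varphi,\nabla(g'(\hat\varphi)\chi))=(-\Delta\hat\varphi,g'(\hat\varphi)\chi)\le C\int_\Omega\chi.
\]
Under (b) we take $b=I_hg(\varphi)$. The matrix $A_{ij}=(\nabla\phi_i,\nabla\phi_j)$ has zero row sums and nonpositive off-diagonal entries. By convexity,
\[
(\nabla b,\nabla\phi_i)=\sum_{j\ne i}A_{ij}(b_j-b_i)\le g'(\varphi_i)\sum_{j\ne i}A_{ij}(\varphi_j-\varphi_i)=\frac{g'(\varphi_i)\,m_i\mu_i}\alpha\le\frac{Lr}\alpha m_i ,
\]
which is \eqref{sub}.

Now fix $x\in\overline\Omega$ and $s\in(0,1]$, and put $\varrho(y)=(|y-x|^2+s^2)^{1/2}$. Define
\[
G=\frac1\varrho\quad(N=3),\qquad G=\log\frac{3(1+\operatorname{diam}\Omega)}\varrho\quad(N=2).
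\]
Then $\Delta G\le0$, $G\ge\varrho^{2-N}$, $G+|\nabla G|\le C\varrho^{1-N}$, $|\nabla^2G|\le C\varrho^{-N}$ and $\int_\Omega G\le C$. With the outer normal $\nu$ we have $|\partial_\nu G|\le|(y-x)\cdot\nu|/|y-x|^N$. The integral of this double layer kernel over $\partial\Omega$ is bounded uniformly in $x$, see \cite[Ch.~3]{Fol}. Integration by parts therefore yields
\begin{equation}\label{Z}
Z:=\int_\Omega G|\nabla b|^2=(\nabla b,\nabla(bG))+\frac12\int_\Omega b^2\Delta G-\frac12\int_{\partial\Omega}b^2\partial_\nu G\le(\nabla b,\nabla(bG))+C.
\end{equation}
The sum of $\rho_k^{2-N}$ over all $k$ with $\rho_k\ge\max\{s,|y-x|\}$ is at most $CG(y)$. Hence
\begin{equation}\label{Z2}
\sum_{\rho_k\ge s}\rho_k^2\,|\nabla b|_{\rho_k}^2\le CZ .
\end{equation}
Under (a), \eqref{sub} with $\chi=bG$ gives $Z\le C$, and we let $s\to0$.

Under (b) we take $s=\lambda h$ with $\lambda\ge1$, so that $\varrho$ and $G$ are comparable to constants on each cell. By \eqref{sub}, $(\nabla b,\nabla I_h(bG))\le C$. By \eqref{int1},
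\begin{align*}
(\nabla b,\nabla(bG-I_h(bG)))&\le Ch\int_\Omega\big(|\nabla b|^2\varrho^{1-N}+|\nabla b|\varrho^{-N}\big)\\
&\le Ch\int_\Omega\big(|\nabla b|^2\varrho^{1-N}+\varrho^{-1-N}\big)\le\frac C\lambda(Z+1),
\end{align*}
where $C$ depends only on $\Omega$ and the mesh constants. We fix $\lambda\ge2C$ and require $\lambda h_0\le1$. Then \eqref{Z} gives $Z\le C$. The terms with $\rho_k<\lambda h$, which are missing in \eqref{Z2}, have a bounded sum because $|\nabla b|\le C/h$.
\end{proof}

\begin{corollary}\label{cor:strain}
Let $(\varphi,d)$ be admissible and $1\le K\le\beta$. Let $\tilde d\in X_h$ satisfy
\[
\tilde d\ge0,\qquad[\tilde d]_h\le K,\qquad\|\tilde d-\varphi\|_\infty\le\beta^{-1/2}.
\]
Then, for any $m$, the solution $u\in V_h$ of \eqref{opt1} with $\tilde d$ in place of $d$ satisfies
\[
\|W(u)\|_\infty\le C_2K^{1/4},\qquad[W_h(u)]_h\le C_2K^{5/4}.
\]
\end{corollary}
\begin{proof}
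Let $a=I_hg(\tilde d)$, and let $b$ be as in Lemma~\ref{lem:dini}. Then $[a]\le CK$ and $\|a-b\|_\infty\le C\beta^{-1/2}$. The Sobolev--Poincar\'e inequality gives
\[
\omega(x,\rho_k)\le C\min\big\{\beta^{-1/2}+\rho_k|\nabla b|_{\rho_k},\ K\rho_k^{1/2}\big\}.
\]
We use the first bound for $k<n:=\lceil2\log_2K\rceil$ and the second for $k\ge n$. The Cauchy--Schwarz inequality, \eqref{dini} and $K\le\beta$ yield
\[
S(a)\le C\big(n\beta^{-1/2}+\sqrt n+1\big)\le C\big(1+\sqrt{\log K}\big).
\]
The exponential factor in Theorem~\ref{thm:elast} is thus at most $CK^{1/8}$. It follows that
\[
\|\nabla u\|_\infty\le CK^{1/8},\qquad|\nabla u(y)-\nabla u(z)|\le CK^{9/8}(|y-z|+h)^{1/2}
\]
for almost all $y,z$. The value $W_i(u)$ is an average of $W(u)$ over points within distance $h$ of $x_i$, and distinct nodes have distance at least $ch$. Both assertions follow.
\end{proof}

\subsection{The local variable}
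We can now prove the main estimate.

\begin{theorem}\label{thm:main}
Let Assumption~\ref{ass:data} hold. There are constants $\beta_0$ and $C$ with the following property. For every $\beta\ge\beta_0$, every mesh with $h\le h_0$ satisfying Assumption~\ref{ass:mesh}, every partition of $[0,T]$ and every choice of minimizers in \eqref{scheme},
\begin{equation}\label{main}
\|d^m\|_{C^{0,1/2}(\overline\Omega)}+\|\varphi^m\|_{C^{0,1/2}(\overline\Omega)}+\|\nabla u^m\|_\infty+\beta\|d^m-\varphi^m\|_\infty\le C,\qquad0\le m\le M.
\end{equation}
\end{theorem}
\begin{proof}
Choose $\beta_0\ge1$ such that all $\beta\ge\beta_0$ satisfy
\begin{equation}\label{beta}
r+C_1+LC_2\beta^{1/4}\le\beta^{1/2},\quad C_1\beta^{1/2}+LC_2\beta^{1/4}\le\beta,\quad8L^2C_2\beta^{1/4}\le g_0\beta .
\end{equation}
By Lemma~\ref{lem:energy}, all pairs $(\varphi^m,d^m)$ are admissible. Iterating \eqref{opt3} gives
\begin{equation}\label{hist}
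d_i^m=\max\big\{0,\ D(\varphi_i^1,W_i(u^1)),\dots,D(\varphi_i^m,W_i(u^m))\big\}.
\end{equation}
By \eqref{comp} we have $\varphi^k\le\varphi^n+C_1/\beta$ for $0\le k\le n$, where $\varphi^0=0$. Together with \eqref{D} this yields
\begin{equation}\label{gap}
\beta(d^m-\varphi^n)\le C_1+L\max_{k\le m}\|W(u^k)\|_\infty\qquad\text{for }m\le n.
\end{equation}
In the first two steps we prove by induction the rough bounds
\begin{equation}\label{rough}
[d^m]_h\le\beta,\qquad\|d^m-\varphi^m\|_\infty\le\beta^{-1/2},\qquad\|W(u^m)\|_\infty\le C_2\beta^{1/4}.
\end{equation}
They are trivial for $m=0$. Let $m\ge1$, and assume them for all smaller indices.

\emph{Step 1: A regular critical point.} We freeze the nonlocal component $\varphi^m$ of the minimizer and consider the compact convex set
\[
\mathcal K=\{d\in X_h:\ d\ge d^{m-1},\ [d]_h\le\beta,\ \|d-\varphi^m\|_\infty\le\beta^{-1/2}\}.
\]
By \eqref{gap} and the induction hypothesis,
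\begin{equation}\label{gap2}
\beta(d^{m-1}-\varphi^m)\le C_1+LC_2\beta^{1/4}.
\end{equation}
The seminorm $[\,\cdot\,]_h$ of a nodewise maximum is at most the maximum of the seminorms. Therefore $I_h\max\{d^{m-1},\varphi^m\}\in\mathcal K$, and $\mathcal K$ is not empty.

For $d\in\mathcal K$ let $U(d)$ be the solution of \eqref{opt1}, and define $\Psi(d)\in X_h$ by
\[
\Psi(d)_i=\max\{d_i^{m-1},D(\varphi_i^m,W_i(U(d)))\}.
\]
The map $\Psi$ is continuous. Corollary~\ref{cor:strain} with $K=\beta$, together with \eqref{D}, \eqref{comp} and \eqref{gap2}, gives
\begin{equation}\label{self}
-r\le\beta(\Psi(d)-\varphi^m)\le C_1+LC_2\beta^{1/4},\qquad[\Psi(d)]_h\le\max\{\beta,\ C_1\beta^{1/2}+LC_2\beta^{1/4}\}.
\end{equation}
By \eqref{beta}, $\Psi$ maps $\mathcal K$ into itself. Brouwer's theorem provides a fixed point $d^*$, and $u^*=U(d^*)$ satisfies $\|W(u^*)\|_\infty\le C_2\beta^{1/4}$.

\emph{Step 2: The critical point is the minimizer.} Put
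\[
v=u^m-u^*,\qquad s=d^m-d^*,\qquad a=I_hg(d^m),\qquad a^*=I_hg(d^*).
\]
We expand the quadratic terms and use $(l(t_m),v)=\B_{a^*}(u^*,v)$:
\begin{align*}
J_h(t_m,q^m)-J_h(t_m,(u^*,\varphi^m,d^*))={}&\int_\Omega aW(v)+\B_{a-a^*}(u^*,v)+\frac\beta2\|s\|_h^2\\
&+\sum_im_i\Big\{\big(g(d_i^m)-g(d_i^*)\big)W_i(u^*)+\big(\beta(d_i^*-\varphi_i^m)+r\big)s_i\Big\}.
\end{align*}
By convexity of $g$, each term in braces is at least
\[
\big(g'(d_i^*)W_i(u^*)+\beta(d_i^*-\varphi_i^m)+r\big)s_i .
\]
Since $d^*=\Psi(d^*)$, the first factor is nonnegative. It is positive only if $d_i^*=d_i^{m-1}$, and then $s_i\ge0$. Hence the sum is nonnegative. Furthermore $\|a-a^*\|\le L\|s\|_h$, so that
\[
|\B_{a-a^*}(u^*,v)|\le2\int_\Omega|a-a^*|\,W(u^*)^{1/2}W(v)^{1/2}\le\frac{g_0}2\int_\Omega W(v)+\frac{2L^2C_2\beta^{1/4}}{g_0}\|s\|_h^2 .
\]
Minimality of $q^m$ and \eqref{beta} now give
\[
0\ge\frac{g_0}2\int_\Omega W(v)+\frac\beta4\|s\|_h^2 .
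\]
Thus $(u^m,d^m)=(u^*,d^*)$, which proves \eqref{rough} for $m$.

\emph{Step 3: Independence of $\beta$.} Let $K=\max\{1,\max_m[d^m]_h\}$. By \eqref{rough}, $K\le\beta$, and Corollary~\ref{cor:strain} applies with this $K$ and $\tilde d=d^m$. For all $m$ we obtain
\[
\|W(u^m)\|_\infty\le C_2K^{1/4},\qquad\beta^{-1}[W_h(u^m)]_h\le C_2K^{1/4}.
\]
Then \eqref{gap} and \eqref{adm} give $\beta\|d^m-\varphi^m\|_\infty\le CK^{1/4}$, and \eqref{lift} gives $[\varphi^m]\le CK^{1/4}$. Finally, \eqref{hist} and \eqref{D} show
\[
[d^m]_h\le\max_{k\le m}\Big([\varphi^k]_h+\frac L\beta[W_h(u^k)]_h\Big)\le CK^{1/4}.
\]
Hence $K\le CK^{1/4}$, that is, $K\le C$. The bound for $\nabla u^m$ follows from \eqref{lip}. The maximum norms of $d^m$ and $\varphi^m$ are bounded because $\|d^m\|_1\le C_0$.
\end{proof}

Global minimizers are rarely computed in practice. The estimate also holds for alternate minimization, in which each subproblem is convex.

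\begin{corollary}\label{cor:alt}
Suppose that $q^m$ is obtained from $q^{m-1}$ not by \eqref{scheme}, but by any finite positive number of the following sweeps: minimize $J_h(t_m,\cdot)$ in $u$, and then in $(\varphi,d)$ subject to $d\ge d^{m-1}$. Under the remaining hypotheses of Theorem~\ref{thm:main}, estimate \eqref{main} holds with $\beta_0$ and $C$ independent of the number of sweeps.
\end{corollary}
\begin{proof}
A sweep does not increase $J_h(t_m,\cdot)$. Its displacement solves \eqref{opt1} with the preceding damage, and its pair $(\varphi,d)$ satisfies \eqref{opt2} and \eqref{opt3}. By the proof of Lemma~\ref{lem:energy}, all pairs are admissible. Formulas \eqref{hist} and \eqref{gap} remain valid, also with the current iterate in place of $q^m$.

We argue by induction over the sweeps. If the preceding pair satisfies the first two bounds in \eqref{rough}, Corollary~\ref{cor:strain} with $K=\beta$ applies to the new displacement. The new pair then satisfies \eqref{self}, with $(\varphi,d)$ in place of $(\varphi^m,\Psi(d))$. So all iterates satisfy \eqref{rough}, and Step~3 applies with the maximum taken over all iterates.
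\end{proof}

\section{Convergence of the scheme and existence of solutions}
We return to the solutions of \eqref{scheme} with $\beta\ge\beta_0$. By Theorem~\ref{thm:main}, the coefficients $a^m=I_hg(d^m)$ satisfy $S(a^m)+[a^m]\le C$. We first estimate the error in the energy balance.

\begin{lemma}\label{lem:balance}
For $0\le m\le M$,
\[
0\le J_h(t_m,q^m)+\int_0^{t_m}(\partial_tl,u_{\tau h})\,dt\le C\tau .
\]
\end{lemma}
\begin{proof}
Let $f=l(t_m)-l(t_{m-1})$. We have $J_h(t_{m-1},q^{m-1})\le J_h(t_{m-1},q^m)$. This follows from minimality if $m\ge2$ and from $l(0)=0$ if $m=1$. With \eqref{upper} we get
\[
0\le J_h(t_m,q^m)-J_h(t_{m-1},q^{m-1})+(f,u^m)\le(f,u^m-u^{m-1}).
\]
Let $z\in V_h$ solve $\B_{a^m}(z,v)=(f,v)$ for all $v\in V_h$. By \eqref{lip}, $\|\nabla z\|_\infty\le C\tau_m$. Using \eqref{opt1} and \eqref{main}, we find
\[
(f,u^m-u^{m-1})=(f,z)+\B_{a^{m-1}-a^m}(z,u^{m-1})\le C\tau_m\Big(\tau_m+\int_\Omega(d^m-d^{m-1})\Big).
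\]
Summation and $\|d^M\|_1\le C_0$ give the claim.
\end{proof}

\begin{theorem}\label{thm:conv}
Let Assumption~\ref{ass:data} hold. Let $\tau_n,h_n\to0$ and $\beta_0\le\beta_n\to\beta\in[\beta_0,\infty]$, with Assumption~\ref{ass:mesh} satisfied for each $n$. Let $q_n=(u_n,\varphi_n,d_n)$ be corresponding piecewise constant solutions of \eqref{scheme}. Then there are a subsequence and an energetic solution $q=(u,\varphi,d)$ for the parameter $\beta$ such that, for every $t\in[0,T]$,
\[
u_n(t)\to u(t)\text{ in }W^{1,\infty}(\Omega)^N,\quad\varphi_n(t)\to\varphi(t)\text{ in }H^1(\Omega)\cap C(\overline\Omega),\quad d_n(t)\to d(t)\text{ in }C(\overline\Omega).
\]
The limit satisfies
\begin{equation}\label{limit}
\|u(t)\|_{C^{1,1/2}(\overline\Omega)}+\|\varphi(t)\|_{H^2}+\|d(t)\|_{C^{0,1/2}(\overline\Omega)}\le C,\qquad\|d(t)-\varphi(t)\|_\infty\le C/\beta .
\end{equation}
In particular, \eqref{m1}--\eqref{m3} has an energetic solution with the bounds \eqref{limit} for every finite $\beta\ge\beta_0$.
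\end{theorem}
\begin{proof}
\emph{Step 1: Compactness.} The functions $d_n$ are bounded, nondecreasing in $t$ and equicontinuous in $x$. We apply Helly's theorem at a countable dense set of points $x$ and pass to a diagonal subsequence. Then $d_n(t)\to d(t)$ uniformly for every $t$, and $d$ is nondecreasing in time.

Fix $t>0$, and let $\bar t_n\to t$ be the right endpoint of the time interval containing $t$. The coefficients $I_{h_n}g(d_n(t))$ converge uniformly to $g(d(t))$. Let $\hat u_n\in V$ solve the continuous problem in \eqref{elast} with this coefficient and the load $l(\bar t_n)$. Then $\hat u_n$ converges in $V$ to the solution $u(t)$ for the coefficient $g(d(t))$ and the load $l(t)$. By Theorem~\ref{thm:elast}, $\hat u_n$ is bounded in $C^{1,1/2}(\overline\Omega)^N$ and $\|\nabla(\hat u_n-u_n(t))\|_\infty\le Ch_n^{1/2}$. Thus $u_n(t)\to u(t)$ in $W^{1,\infty}(\Omega)^N$.

By \eqref{lift} and \eqref{main}, the sequence $\varphi_n(t)$ is precompact in $H^1(\Omega)\cap C(\overline\Omega)$, and its accumulation points are bounded by $C$ in $H^2(\Omega)$. If $\beta=\infty$, each accumulation point equals $d(t)$. If $\beta<\infty$, testing \eqref{opt2} with interpolants of smooth functions shows that each one solves the Neumann problem \eqref{m2}. In both cases it is unique, so no further subsequence is needed. The bounds \eqref{limit} follow. Moreover,
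\begin{equation}\label{econv}
J_{h_n}(\bar t_n,q_n(t))\to J_\beta(t,q(t)).
\end{equation}
For $\beta=\infty$ we use here that the discrete penalty term is at most $C/\beta_n$.

\emph{Step 2: Stability.} For $t=0$, \eqref{S} holds because $l(0)=0$. Let $t>0$. Take $v\in V$, $\psi$ and $w\ge0$, all smooth on $\overline\Omega$, with $\psi=w$ if $\beta=\infty$. Then
\[
\tilde q_n=(I_{h_n}v,\ \varphi_n(t)+I_{h_n}\psi,\ d_n(t)+I_{h_n}w)
\]
is a competitor in \eqref{scheme}. By Step~1, $J_{h_n}(\bar t_n,\tilde q_n)$ converges to $J_\beta(t,(v,\varphi(t)+\psi,d(t)+w))$. For $\beta=\infty$, note that $\tilde q_n$ and $q_n(t)$ have the same penalty term. With \eqref{econv} we obtain \eqref{S} for these competitors. They are dense among all competitors in the norm of $V\times H^1(\Omega)\times L^2(\Omega)$, and $J_\beta(t,\cdot)$ is continuous on its domain in this norm. This proves \eqref{S}.

\emph{Step 3: Energy balance.} Lemma~\ref{lem:balance}, \eqref{econv} and dominated convergence give \eqref{E}.

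For the last assertion take $\beta_n=\beta$. Condition (a) of Assumption~\ref{ass:mesh} then holds for large $n$.
\end{proof}

\section{An example}
The threshold $\beta_0$ depends on the bound $\Lambda$ for the load. We show that this cannot be avoided, even for a single time step.

\begin{proposition}\label{prop:ex}
Let $g(d)=g_0+(1-g_0)e^{-d}$, where $g_0>0$ is smaller than a constant that depends only on $\CC$. For every $\beta>0$ there is $f\in C_c^\infty(\Omega)^N$ with the following property. For $l(t)=tf/T$ and $M=1$, no sequence of solutions $d^1$ of \eqref{scheme} with $h\to0$ is bounded in $C^{0,1/2}(\overline\Omega)$.
\end{proposition}
\begin{proof}
In this proof constants may depend on $\beta$. Fix $x_0\in\Omega$ and a nonzero $v_0\in C_c^\infty(B_1(0))^N$. We take
\[
f=-\operatorname{div}\Sigma,\qquad\Sigma(y)=A\,\eps(v_0)\Big(\frac{y-x_0}\rho\Big),
\]
with $A$ large and $\rho$ small, as specified below. Suppose that a bounded sequence exists. For fixed $\beta$, Step~1 of the preceding proof uses only this bound, Theorem~\ref{thm:elast} and \eqref{lift}. Comparison with interpolants of smooth functions shows that a limit $(u,\varphi,d)$ minimizes $J_\beta(T,\cdot)$ subject to $d\ge0$. The functions $\nabla u,\varphi,d$ are continuous, $\varphi\ge0$, and $d=\max\{0,D(\varphi,W(u))\}$.

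We claim that $d$ takes the value $1$. Testing \eqref{m1} with $v_0((\cdot-x_0)/\rho)$ shows $\max W(u)\ge cA^2$, with $c$ independent of $\rho$. We fix $A$ such that $cA^2|g'(1)|>\beta+r$. Then $d>1$ somewhere. On the other hand, comparison with the zero state gives
\[
\|\nabla u\|^2+\|\varphi-d\|^2+\|d\|_1\le CA^2\rho^N .
\]
Since $\int_\Omega\varphi=\int_\Omega d$, the $H^2$-regularity of \eqref{m2} shows that $\varphi\le\frac12$ if $\rho$ is small. For small $\rho$ we also have $|g'(1)|\min W(u)<r$, so that $d<1$ somewhere. These choices of $A$ and $\rho$ do not depend on the minimizer. By continuity there is $x\in\Omega$ with $d(x)=1$, and at this point
\begin{equation}\label{one}
|g'(1)|\,W(u)(x)=r+\beta(1-\varphi(x))\ge\beta/2 .
\end{equation}

Next we insert a thin damaged layer at $x$. Let $s>0$, $p\in\R^N$, $|n|=1$, $0<\theta<\frac12$, and
\[
E=\{y\in B_\varrho(x):|n\cdot(y-x)|<\theta\varrho\}.
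\]
Put $v(y)=\zeta(y)\,\pi(n\cdot(y-x))\,p$. Here $\pi$ is the projection onto $[-\theta\varrho,\theta\varrho]$, and $\zeta$ equals $1$ on $B_\varrho(x)$ and decreases linearly in $|y-x|$ to $0$ at the radius $(1+\sqrt\theta)\varrho$. Then $\nabla v=p\otimes n$ in $E$ and $\int_{\Omega\setminus E}|\nabla v|^2\le C\sqrt\theta\,|p|^2|E|$. Comparison with $(u+v,\varphi,d+s1_E)$ and \eqref{m1} give
\[
0\le\int_E\Big\{\big(g(d+s)-g(d)\big)W(u+v)+\big(r+\beta(d-\varphi)\big)s+\frac\beta2s^2\Big\}+\int_\Omega g(d)W(v).
\]
We divide by $|E|$ and let first $\varrho\to0$ and then $\theta\to0$. Write $Q(\xi)=\frac12\CC\xi:\xi$, $\eps_0=\eps(u)(x)$ and $\gamma=g(1)-g(1+s)>0$, and let $\xi$ be the symmetric part of $p\otimes n$. We obtain
\begin{equation}\label{weier}
0\le-\gamma\big(Q(\eps_0)+\CC\eps_0:\xi\big)+g(1+s)Q(\xi)+|g'(1)|Q(\eps_0)s+\frac\beta2s^2 .
\end{equation}
Matrices of the form $\xi$ span all symmetric matrices. So there is $c_\CC>0$, depending only on $\CC$, such that one such $\xi\ne0$ satisfies $(\CC\eps_0:\xi)^2\ge4c_\CC Q(\eps_0)Q(\xi)$. We minimize \eqref{weier} over the multiples of this $\xi$, use \eqref{one} and divide by $Q(\eps_0)>0$:
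\[
c_\CC\,\frac{(g(1)-g(1+s))^2}{g(1+s)}\le|g'(1)|\,(s+s^2).
\]
As $g_0\to0$ this becomes $c_\CC\,e^s(1-e^{-s})^2\le s+s^2$, which fails for a large $s$ depending only on $\CC$. For small $g_0$ we have a contradiction.
\end{proof}

\begin{remark}\label{rem:lsc}
The right-hand side of \eqref{weier} is the difference between the energy density and its tangent at $(\eps_0,1)$, evaluated at $(\eps_0+\xi,1+s)$. For the above $g$ and any $\beta$, the last computation makes it negative whenever $|g'(1)|Q(\eps_0)\ge\beta/2$. Convexity in the directions $(\xi,s)$ is necessary for weak lower semicontinuity, as one sees by testing with laminates. Thus $J_\beta(t,\cdot)$ is not weakly lower semicontinuous for any finite $\beta$, including those covered by Theorem~\ref{thm:conv}.
\end{remark}

\end{document}
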